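# A Short Proof of the Variance Theorem for Locally Weighted Regression of Degree Zero

Claude

*Autonomous unpublished manuscript*

Let $W$ be a symmetric weight function that is positive on $(-1,1)$, zero elsewhere, and nonincreasing on $[0,\infty)$, and suppose the errors are independent with a common finite, positive variance. Cleveland (1979) showed that the variance of a locally weighted average is nonincreasing in the bandwidth, for every configuration of abscissas, if and only if $\log W(e^z)$ is concave. This article derives both directions from one identity, which writes the change in variance as a sum over pairs of observations. Concavity gives every term the same sign, and its failure gives a sum with a single term of the opposite sign. The proof is self-contained and assumes no continuity or differentiability of $W$.

KEY WORDS: Kernel smoothing; Nonparametric regression; Bandwidth; Variance; Log-concavity.

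## 1. INTRODUCTION

Consider two independent observations of unit variance, at distances 1 and 2 from the point at which a fitted value is wanted. Give an observation at distance $t$ a weight proportional to $W(t/h)$, where $W(u)$ is $1$ for $|u|\le 1/4$, is $1/2$ for $1/4<|u|<1$, and is $0$ otherwise. With bandwidth $h=3$ the weights are $1/2$ and $1/2$, and the weighted average has variance $1/2$. With $h=5$ they are $2/3$ and $1/3$, and the variance is $5/9$. Widening the window has made the fitted value more variable.

Cleveland (1979, Sec. 7) determined the weight functions for which this never happens. His proof rests on a lemma whose proof he credits to Mallows. The lemma compares the sums of squares of two nonincreasing probability vectors whose ratio is monotone. It is proved by choosing a constant that aligns the signs of two sequences and then applying the Cauchy-Schwarz inequality. For sufficiency, the ratio of the weights is shown to be monotone on three separate ranges of indices. Necessity uses the equality case of the lemma, together with a four-point consequence of nonconcavity that is stated without proof. The inequality in the lemma can also be obtained from the majorization results of Marshall, Olkin, and Proschan (1967). That route still needs the monotone ratio, followed by a comparison of partial sums and the convexity inequality for majorization.

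The proof given here replaces these comparison results by a one-line identity and reads off the sign of each term. It needs no ratio sequence, aligning constant, Cauchy-Schwarz inequality, or majorization. Because the identity is exact, it also gives the strict inequality required for necessity.

The closest earlier argument that I know is that of Pinelis (2020, Theorem 1), who shows that a kernel average turns all monotone data into monotone curves exactly when the kernel is log-concave. He writes the difference of two fitted values as a sum over pairs and uses two observations for the converse. The present proof has the same plan. What makes it apply to variances is that the change in variance is itself a difference of two fitted values, with the sum of the two weight vectors serving as the data.

The individual devices are classical. Pairing terms is the usual proof of Chebyshev's sum inequality. The sum of the two weights is the divided difference, for the square function, that appears in the standard proof of Karamata's inequality (see Kadelburg et al. 2005). The link between log-concavity and $2\times2$ determinants is basic to total positivity (Karlin 1968). The first step in our proof of necessity is a standard argument that a bounded midpoint-concave function is concave, a fact that goes back to Jensen (1906).

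Section 2 gives the definitions and Section 3 the proof. Section 4, which the proof does not use, treats nearest-neighbor bandwidths and the tricube weight function.

## 2. LOCALLY WEIGHTED AVERAGES

Throughout, the weight function $W$ satisfies Cleveland's conditions:

1. $W$ is positive on $(-1,1)$ and zero elsewhere;
2. $W$ is even;
3. $W$ is nonincreasing on $[0,\infty)$.

The function

$$C(z)=\log W(e^z),\qquad z<0,$$

is therefore finite and nonincreasing.

The data are $y_k=g(x_k)+\epsilon_k$ for $k=1,\ldots,n$, where the $x_k$ are fixed and the $\epsilon_k$ are independent with mean 0 and variance $\sigma^2$, $0<\sigma^2<\infty$. Fix a point $x$, put $t_k=|x-x_k|$, and number the observations so that $t_1\le\cdots\le t_n$. The fitted value of degree zero at $x$ is $\sum_k\nu_k(h)y_k$, where

$$\nu_k(h)=\frac{W(t_k/h)}{\sum_j W(t_j/h)} .$$

It is defined exactly when $h>t_1$, and its variance is

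$$\nu(h)=\sigma^2\sum_k\nu_k^2(h).$$

Informally, the variance falls when the weights become more nearly equal. The next section shows that this can be checked two observations at a time.

## 3. VARIANCE AS A FUNCTION OF THE BANDWIDTH

*Lemma:* If $\sum a_k=\sum b_k=1$ and $s_k=a_k+b_k$, then

$$\sum_k b_k^2-\sum_k a_k^2=\sum_{j<k}(s_j-s_k)(b_ja_k-a_jb_k). \tag{3.1}$$

*Proof:* The left side is $\sum_j s_j(b_j-a_j)=\sum_{j,k}s_j(b_ja_k-a_jb_k)$. Combine the terms $(j,k)$ and $(k,j)$. ∎

*Theorem* (Cleveland 1979): Under the assumptions of Section 2, $\nu(h)$ is nonincreasing on $h>t_1$ for every choice of $n$, $x_1,\ldots,x_n$, and $x$ if and only if $C$ is concave.

*Proof:* For $t_1<h<H$, take $a_k=\nu_k(H)$ and $b_k=\nu_k(h)$, so that the left side of (3.1) is $[\nu(h)-\nu(H)]/\sigma^2$. Both sequences are nonincreasing, so $s_j-s_k\ge0$ for $j<k$. The other factor, $b_ja_k-a_jb_k$, is a positive multiple of

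$$D_{jk}=W(t_j/h)\,W(t_k/H)-W(t_j/H)\,W(t_k/h).$$

*Sufficiency.* Let $C$ be concave. We need only show that $D_{jk}\ge0$ for $j<k$. If $t_k\ge h$ the second product vanishes, and if $t_j=0$ the claim is $W(t_k/H)\ge W(t_k/h)$, which holds by monotonicity. Otherwise put $p=\log(t_j/H)$ and $q=\log(t_k/h)$, so that $p<q<0$. The points $u=\log(t_j/h)$ and $v=\log(t_k/H)$ lie in $[p,q]$, and $u+v=p+q$. Since $C$ lies on or above its chord $L$ over $[p,q]$,

$$C(u)+C(v)\ge L(u)+L(v)=C(p)+C(q).$$

Exponentiating gives $D_{jk}\ge0$.

*Necessity.* Suppose $C$ is not concave. Then for the chord $L$ over some $[p,q]\subset(-\infty,0)$, the gap $G=L-C$ has a positive supremum $M$ on $[p,q]$, which is finite because $C$ is monotone. Choose $z\in(p,q)$ with $G(z)>M/2$, and let $\delta$ be its distance to the nearer endpoint. Since $G$ vanishes at that endpoint, $G(z-\delta)+G(z+\delta)\le M<2G(z)$. Hence

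$$2C(z)<C(z-\delta)+C(z+\delta). \tag{3.2}$$

Now take

$$n=2,\quad x=0,\quad x_1=e^{z-\delta},\quad x_2=e^{z},\quad h=e^{-\delta},\quad H=1. \tag{3.3}$$

Inequality (3.2) says that $D_{12}<0$. Since $C(z+\delta)\le C(z)$, it also gives $C(z-\delta)>C(z)$, so $a_1>a_2$ and $s_1>s_2$. The only term on the right of (3.1) is thus negative, and $\nu(h)<\nu(H)$. ∎

## 4. TWO CONSEQUENCES

### 4.1 Nearest-Neighbor Bandwidths

In the theorem, as in Cleveland's proof, $h$ is a free parameter. In his smoothing procedure it is the distance from $x$ to the $r$th nearest abscissa. That distance is nondecreasing in $r$, so concavity of $C$ makes the variance nonincreasing in $r$ wherever the fit is defined.

If tied abscissas are allowed, concavity is also necessary for this to hold in every configuration. Suppose $C$ is not concave, and let $\nu$ be the variance function for (3.3), where $0<x_1<x_2<h<H=1$. Place $m$ observations at each of $x_1$ and $x_2$, and one at each of $h$ and $H$. The choices $r=2m+1$ and $r=2m+2$ give the bandwidths $h$ and $H$. Multiplied by $m$, the variance for the first is exactly $\nu(h)$, and the variance for the second is

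$$m\sigma^2\,\frac{mW^2(x_1)+mW^2(x_2)+W^2(h)}{[mW(x_1)+mW(x_2)+W(h)]^2}.$$

This tends to $\nu(H)>\nu(h)$ as $m\to\infty$. For large $m$, then, the larger $r$ gives the larger variance.

### 4.2 The Tricube Weight Function

For $W(u)=(1-|u|^3)^3$ on $(-1,1)$, the signs in (3.1) can be found directly. Let $t_1<h<H$ and $j<k$. If $t_k\ge h$, then $D_{jk}=W(t_j/h)W(t_k/H)\ge0$. If $t_k<h$, the cube roots of the two products in $D_{jk}$ differ by

$$\Bigl(1-\frac{t_j^3}{h^3}\Bigr)\Bigl(1-\frac{t_k^3}{H^3}\Bigr)-\Bigl(1-\frac{t_j^3}{H^3}\Bigr)\Bigl(1-\frac{t_k^3}{h^3}\Bigr)=(t_k^3-t_j^3)(h^{-3}-H^{-3})\ge0 .$$

When $t_1<t_k<H$, these formulas give $D_{1k}>0$, and $s_1>s_k$ because $W$ is strictly decreasing on $[0,1]$. Thus for tricube $\nu(H)<\nu(h)$, unless all the observations at distance less than $H$ from $x$ are equally far from it. In that case the two fitted values coincide.
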